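\documentclass[reqno]{amsart}
\usepackage{amsfonts, amsmath, amsthm, amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{polys}[theorem]{The polynomials}
\newtheorem{procs}[theorem]{The processes}
\numberwithin{equation}{section}

\title[Characteristic polynomials and equilibrium for Jacobi processes]
{The expected characteristic polynomial of a multivariate Jacobi process
controls its distance to equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For $\beta$-Jacobi processes with $N$ particles and parameters $\kappa,p,q$,
Voit showed that the expected characteristic polynomial equals a classical
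Jacobi polynomial at all times if the process starts in the zeros of this
polynomial. We extend this to an estimate for the whole distribution and for
all starting points. Let $N\ge3$, $p,q>N-1$, and let $\delta_t$ be the relative
$L^2$-distance of the expected characteristic polynomial from the Jacobi
polynomial. Once $\delta_t\le1$, the $L^2$-distance of the process from the
Jacobi ensemble equals $\delta_t+e^{-2(p+q+1/\kappa)t}$ up to a time shift of at
most $T/(p+q)$, where $T$ depends only on $\kappa$. In particular, up to such a
shift, the zeros are an optimal starting point, and from there the process
mixes within a number of relaxation times which is bounded in $N,p,q$.
\end{abstract}

\maketitle

\section{Introduction}

Let $N\ge3$, $\kappa>0$ and $p,q>N-1$, and put $\alpha:=q-N$, $\beta:=p-N$.
The Jacobi ensemble with these parameters is the probability measure $\mu$ on
the alcove $A_N:=\{-1\le x_1\le\ldots\le x_N\le1\}$ with density proportional to
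\[
\prod_{i=1}^N(1-x_i)^{\kappa(\alpha+1)-1}(1+x_i)^{\kappa(\beta+1)-1}
\prod_{i<j}|x_i-x_j|^{2\kappa}.
\]
It is the stationary distribution of the Jacobi process $(X_t)_{t\ge0}$ with
generator
\begin{equation}\label{generator}
\mathcal L=\frac1\kappa\sum_{i=1}^N(1-x_i^2)\partial_i^2
+\sum_{i=1}^N\Bigl(\beta-\alpha-(\alpha+\beta+2)x_i
+2\sum_{j\ne i}\frac{1-x_i^2}{x_i-x_j}\Bigr)\partial_i ;
\end{equation}
see \cite{Dem,RR}. The spectral gap of $\mathcal L$ is $p+q$.

Write $\chi_x(y):=\prod_i(y-x_i)$. Let $\pi_n$ be the monic orthogonal
polynomials for $w(y):=(1-y)^\alpha(1+y)^\beta$ on $[-1,1]$, and let $z\in A_N$
be the vector of zeros of $\pi_N$. Using martingales built from the elementary
symmetric polynomials $e_0,\ldots,e_N$, Voit \cite{V} proved that
$\mathbb E_x\chi_{X_t}$ does not depend on $\kappa$, and that
\begin{equation}\label{voit}
\mathbb E_z\chi_{X_t}=\pi_N\qquad(t\ge0).
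\end{equation}
The limit $t\to\infty$ gives Aomoto's integral \cite{A}. Thus, for the start in
$z$, the functions in $\mathcal E:=\operatorname{span}(e_0,\ldots,e_N)$ have
their equilibrium expectations at all times.

In this paper we pass from $\mathcal E$ to all functions, and from $z$ to all
starting points. There is a constant $T$, depending only on $\kappa$, such that
with $t_0:=T/(p+q)$,
\begin{equation}\label{intro1}
\Bigl|\mathbb E_zf(X_{t+t_0})-\int f\,d\mu\Bigr|
\le e^{-2(p+q+1/\kappa)t}\,\min_{g\in\mathcal E}\|f-g\|_{L^2(\mu)}
\end{equation}
for all $f\in L^2(\mu)$ and $t\ge0$; see Theorem \ref{thm-special}. Formula
\eqref{voit} corresponds to the case where the right hand side vanishes.
For $x\in A_N$ we compare the two quantities
\[
\delta_t(x):=\frac{\|\mathbb E_x\chi_{X_t}-\pi_N\|_{L^2(w)}}{\|\pi_N\|_{L^2(w)}},
\qquad
d_t(x):=\Bigl\|\frac{d\,\mathbb P_x(X_t\in\cdot)}{d\mu}-1\Bigr\|_{L^2(\mu)} ,
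\]
where $d_t(x):=\infty$ if there is no square integrable density. The square of
the first is an explicit sum of $N$ exponentials which does not involve $\kappa$, and
\eqref{voit} says that $\delta_t(z)=0$. Our main result, Theorem \ref{thm-main},
states that
\begin{equation}\label{intro2}
\begin{aligned}
d_t(x)&\ge\delta_{t+t_0}(x)+e^{-2(p+q+1/\kappa)(t+t_0)}&&\text{for all }t\ge0,\\
d_{t+t_0}(x)&\le\delta_t(x)+e^{-2(p+q+1/\kappa)t}&&\text{whenever }\delta_t(x)\le1 .
\end{aligned}
\end{equation}
The point is that $T$ depends on none of $N,p,q,x$. Hence the $N$ martingales
of \cite{V} determine the $L^2$-mixing time from every starting point up to a
bounded number of relaxation times. We also obtain an approximate version of
\eqref{voit} for products of $m$ characteristic polynomials, with an error bound
which is uniform in $m$.

Analogues of \eqref{voit} for other root systems are given in \cite{RV}, and the
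evolution of $\mathbb E_x\chi_{X_t}$ is studied by means of finite free
probability in \cite{DGH}. In equilibrium, products of characteristic polynomials
were integrated by Kaneko \cite{K}. The closest work on the distance to
equilibrium is that of Boursier, Chafa\"i and Labb\'e \cite{BCL} on cutoff for the
Dyson-Ornstein-Uhlenbeck process, and that of Chan-Ashing \cite{C} on cutoff for
Jacobi processes. The upper bounds for total variation and $\chi^2$ in \cite{BCL}
need a time of order $\log N$ to regularize a point mass, and the case of a single
given starting point is posed there as a problem. Corollary \ref{cor-mixing}
solves the Jacobi version of this problem for the $L^2$-distance and fixed $\kappa$.
The general criteria for $L^2$-cutoff in \cite{CS} require the values of all
eigenfunctions at the starting point, and our work consists in bounding these values.

For this we apply Parseval's formula to Mimachi's dual Cauchy identity \cite{M}.
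This bounds the eigenfunctions by a Selberg-type integral with parameter $1/\kappa$,
which we estimate by potential theory.

Section 2 collects known facts. Section 3 treats the duality, and Section 4 the
integral. The results on Jacobi processes are proved in Section 5.

Our parameters $\kappa,p,q$ are those of \cite{V}, and our $X_t$ is the
time-changed process denoted there by $\tilde X_t$. We put $\tau:=1/\kappa$.
The letter $C$ denotes positive constants which depend only on $\kappa$ and may
change from line to line.

\section{Multivariate Jacobi polynomials and Jacobi processes}

\begin{polys}
Let $n\ge1$, $k>0$, $a,b>-1$, and $\Delta(x):=\prod_{i<j}(x_i-x_j)$. Partitions with
at most $n$ parts are ordered by dominance: $\nu\le\lambda$ if
$\nu_1+\ldots+\nu_l\le\lambda_1+\ldots+\lambda_l$ for all $l$. We write $\lambda'$ for
the conjugate partition and $\mathsf m_\lambda$ for the monomial symmetric polynomials.
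We recall some facts from \cite{HS,vD}. The operator
\[
L^{(n)}_{a,b,k}:=\sum_{i=1}^n(1-x_i^2)\partial_i^2
+\sum_{i=1}^n\Bigl(b-a-(a+b+2)x_i+2k\sum_{j\ne i}\frac{1-x_i^2}{x_i-x_j}\Bigr)\partial_i
\]
has a unique eigenfunction of the form
$J_\lambda=\mathsf m_\lambda+\sum_{\nu<\lambda}c_{\lambda\nu}\mathsf m_\nu$.
Its eigenvalue $-\sum_i\lambda_i(\lambda_i+a+b+1+2k(n-i))$ is strictly decreasing in
$\lambda$. The $J_\lambda$ are orthogonal on $[-1,1]^n$ for the weight
$|\Delta(x)|^{2k}\prod_i(1-x_i)^a(1+x_i)^b$. With $l_i:=\lambda_i+k(n-i)$, the
squared norm of $J_\lambda$ is
\begin{equation}\label{norm}
n!\,\prod_{i=1}^nh_{a,b}(l_i)\prod_{i<j}F_k(l_i-l_j)\,F_k(l_i+l_j+a+b+1),
\end{equation}
where
\begin{align*}
h_{a,b}(l)&:=2^{2l+a+b+1}\,
\frac{\Gamma(l+1)\Gamma(l+a+1)\Gamma(l+b+1)\Gamma(l+a+b+1)}
{\Gamma(2l+a+b+1)\Gamma(2l+a+b+2)},\\
F_k(u)&:=\frac{\Gamma(u+k)\Gamma(u+1-k)}{\Gamma(u)\Gamma(u+1)} .
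\end{align*}
This is Opdam's norm formula \cite{O} for the root system $BC_n$ in the variables
$x_i=\cos t_i$; see also Section 7 of \cite{vD}. Apparent singularities in
\eqref{norm} are removed by continuity. We abbreviate $h:=h_{\alpha,\beta}$, so that
$h(n)=\|\pi_n\|_{L^2(w)}^2$.
\end{polys}

\begin{procs}
We have $\mathcal L=\tau L^{(N)}_{\kappa(\alpha+1)-1,\,\kappa(\beta+1)-1,\,\kappa}$.
Let $P_\lambda$ be the polynomials $J_\lambda$ with these parameters, and let
$R_\lambda:=P_\lambda/\|P_\lambda\|_{L^2(\mu)}$. Then
$\mathcal LR_\lambda=-E_\lambda R_\lambda$ with
\[
E_\lambda=\sum_i\lambda_i(p+q+2-2i)+\tau\sum_i\lambda_i(\lambda_i-1).
\]
In particular $E_{(1^n)}=r_n:=n(p+q-n+1)$ and $E_{(2)}=2(p+q+\tau)$. For
$1\le n\le N$ we have $r_n\ge p+q$ and $r_n\ge n(p+q)/2$. Hence
\begin{equation}\label{eigen-bound}
E_\lambda\ge\sum_jr_{\lambda'_j}\ge|\lambda|(p+q)/2 .
\end{equation}

In \cite{Dem,RR} the process is constructed under restrictions on the parameters.
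A standard argument covers our whole range. Let a symmetric polynomial $f$ attain
its maximum over $[-1,1]^N$ at $x$. Then $(1-x_i^2)\partial_if(x)=0$ for all $i$, and
the one-particle terms in \eqref{generator} are nonpositive at $x$. The term belonging
to a pair $i<j$ vanishes if $x_i\ne x_j$, and it equals
$(1-x_i^2)(\partial_i-\partial_j)^2f-4x_i\partial_if\le0$ if $x_i=x_j$. Thus
$\mathcal L$ satisfies the positive maximum principle. As $1-\mathcal L$ is bijective
on the symmetric polynomials, the closure of $\mathcal L$ generates a Feller semigroup
on $A_N$ by Theorem 4.2.2 of \cite{EK}.

The associated process satisfies
$\mathbb E_xR_\lambda(X_t)=e^{-tE_\lambda}R_\lambda(x)$. Since the $R_\lambda$ span a
dense subspace of $C(A_N)$, it follows that
\begin{equation}\label{spectral}
d_t(x)^2=\sum_{\lambda\ne0}e^{-2tE_\lambda}R_\lambda(x)^2\in[0,\infty].
\end{equation}
\end{procs}

\section{Products of characteristic polynomials}

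Fix $m\ge1$ and put $M:=N+\tau m$. Let $Q_\nu$ be the polynomials $J_\nu$ with
parameters $(n,a,b,k)=(m,\alpha,\beta,\tau)$, and let
\[
\|f\|_{(m)}^2:=\int_{[-1,1]^m}|f(y)|^2\,|\Delta(y)|^{2\tau}\prod_{j=1}^mw(y_j)\,dy .
\]
If $\lambda$ has at most $N$ parts and $\lambda_1\le m$, put
$\lambda^*:=(N-\lambda_m',\ldots,N-\lambda_1')$. Thus $0^*=(N^m)$.
The next lemma is the Jacobi case of Mimachi's identity \cite{M}; see also \cite{SV}.
We include a proof in order to fix the parameters.

\begin{lemma}\label{duality}
For $x\in\mathbb C^N$ and $y\in\mathbb C^m$,
\[
\prod_{j=1}^m\chi_x(y_j)=\sum_{\lambda_1\le m}(-1)^{|\lambda|}P_\lambda(x)\,Q_{\lambda^*}(y).
\]
\end{lemma}

\begin{proof}
Call the left hand side $\Pi$, and let $L':=L^{(m)}_{\alpha,\beta,\tau}$ act on $y$.
In $\Pi^{-1}(\mathcal L+L')\Pi$, the terms coming from the linear drifts add up to
$-Nm(\alpha+\beta+2)$. The other terms combine to second divided differences of
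$u\mapsto1-u^2$: those at $(x_i,y_j,y_l)$, $j<l$, with factor $2\tau$, and those at
$(y_j,x_i,x_l)$, $i<l$, with factor $2$. All these differences equal $-1$, so $\Pi$ is an
eigenfunction of $\mathcal L+L'$. If we expand
$\Pi=\sum_{\lambda_1\le m}P_\lambda(x)\tilde Q_\lambda(y)$, then each $\tilde Q_\lambda$
is therefore an eigenfunction of $L'$.

On the other hand,
$\Pi=\sum_\lambda(-1)^{|\lambda|}\mathsf m_\lambda(x)\prod_ie_{m-\lambda_i}(y)$, and the
last product is $\mathsf m_{\lambda^*}(y)$ plus lower terms. The map
$\lambda\mapsto\lambda^*$ reverses the order, because
\[
\lambda_1^*+\ldots+\lambda_l^*=lN-\max_{i\ge0}\bigl(\lambda_1+\ldots+\lambda_i-i(m-l)\bigr).
\]
Hence $\tilde Q_\lambda$ is $(-1)^{|\lambda|}\mathsf m_{\lambda^*}$ plus lower terms,
which identifies it.
\end{proof}

We define
\[
W_\lambda:=\|P_\lambda\|_{L^2(\mu)}^2\,\|Q_{\lambda^*}\|_{(m)}^2\big/\|Q_{(N^m)}\|_{(m)}^2 .
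\]
With $\chi^{\otimes m}(y):=\prod_j\chi(y_j)$, Parseval's formula gives
\begin{equation}\label{parseval}
\sum_{\lambda_1\le m}W_\lambda|R_\lambda(x)|^2
=\|\chi_x^{\otimes m}\|_{(m)}^2\big/\|Q_{(N^m)}\|_{(m)}^2\qquad(x\in\mathbb C^N),
\end{equation}
and, for $x\in A_N$,
\begin{equation}\label{delta-m}
\delta_t^{(m)}(x)^2:=
\frac{\|\mathbb E_x\chi_{X_t}^{\otimes m}-Q_{(N^m)}\|_{(m)}^2}{\|Q_{(N^m)}\|_{(m)}^2}
=\sum_{0<\lambda_1\le m}W_\lambda e^{-2tE_\lambda}R_\lambda(x)^2 .
\end{equation}

For $m=1$, Lemma \ref{duality} reads $\chi_x=\sum_{n=0}^N(-1)^nP_{(1^n)}(x)\pi_{N-n}$.
So the $P_{(1^n)}$ do not depend on $\kappa$, and $e^{r_nt}P_{(1^n)}(X_t)$ are the
martingales of \cite{V}. We normalize them by
\[
\xi_n(x):=\bigl(h(N-n)/h(N)\bigr)^{1/2}P_{(1^n)}(x),\qquad\xi:=(\xi_1,\ldots,\xi_N).
\]
Then $\xi$ maps $\mathbb C^N$ onto $\mathbb C^N$, we have $\xi(z)=0$, and
\begin{equation}\label{delta}
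\|\chi_x\|_{L^2(w)}^2=h(N)\bigl(1+|\xi(x)|^2\bigr),\qquad
\delta_t(x)^2=\delta^{(1)}_t(x)^2=\sum_{n=1}^Ne^{-2r_nt}\xi_n(x)^2 .
\end{equation}

Almost all factors of \eqref{norm} cancel in $W_\lambda$:

\begin{lemma}\label{weights}
For $\lambda_1\le m$ we have
$\min(1,\tau)^{|\lambda|}\le W_\lambda\le\max(1,\tau)^{|\lambda|}$.
\end{lemma}

\begin{proof}
Put $u_i:=N-i+\tau\lambda_i$ and $v_j:=N-\lambda_j'+\tau(j-1)$. The numbers $l_i$ in
\eqref{norm} are the $\kappa u_i$ for $P_\lambda$, and the $v_j$ for $Q_{\lambda^*}$.
The intervals $[u_i,u_i+1]$ ($i\le N$) and $[v_j,v_j+\tau]$ ($j\le m$) tile $[0,M]$.
Indeed, this is clear for $\lambda=0$. Adding a box $(i,j)$ to $\lambda$ changes
$(u_i,v_j)$ from $(c,c+1)$ to $(c+\tau,c)$, where $c:=N-i+\tau(j-1)$. This only
exchanges the two tiles in $[c,c']$, $c':=c+1+\tau$.

As $W_0=1$, it suffices to show that such a step multiplies $W_\lambda$ by a number
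between $1$ and $\tau$. Put $S:=\alpha+\beta+2>0$ and
\[
G(u):=\frac{c-u+\tau}{c-u+1},\qquad H(u):=\frac{c+u+S-\tau}{c+u+S-1}.
\]
By continuity we may assume that $S$ is generic, so that no factor below is $0$ or
$\infty$. We use
\begin{align*}
\frac{h_{a,b}(l+1)}{h_{a,b}(l)}
&=\frac{4(l+1)(l+a+1)(l+b+1)(l+a+b+1)}{(2l+a+b+1)(2l+a+b+2)^2(2l+a+b+3)},\\
\frac{F_k(u+1)}{F_k(u)}&=\frac{(u+k)(u+1-k)}{u(u+1)}.
\end{align*}
By the first formula, the two factors $h_{a,b}$ which change contribute
\[
\frac{(c+\tau)(c+S-\tau)(2c+S-1)(2c+S+1)}{(c+1)(c+S-1)(2c+S-\tau)(2c+S+\tau)}
=\frac{G(0)H(0)H(c')}{H(c)} .
\]
Each of the other tiles $[u,u']$ enters two factors $F_k$ which change, one with a sum and
one with a difference as argument. By the second formula, for tiles of either kind,
the sum contributes $H(u')/H(u)$. The difference contributes $G(u')/G(u)$ if $u'\le c$,
and $G(u)/G(u')$ if $u\ge c'$. These products telescope to
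\[
\frac{G(c)H(c)}{G(0)H(0)}\cdot\frac{G(c')H(M)}{G(M)H(c')} .
\]
Since $G(c)G(c')=1$, the total factor is
\[
\frac{H(M)}{G(M)}=\frac{X+\tau}{X+1}\cdot\frac{Y+1}{Y+\tau},
\qquad X:=M-c'\ge0,\quad Y:=X+2c+S>X .
\]
The function $(X+\tau)/(X+1)$ is monotone on $[0,\infty]$ with boundary values $\tau$
and $1$. Hence the factor lies between $1$ and $\tau$.
\end{proof}

\begin{lemma}\label{R2}
$R_{(2)}(z)^2\ge\frac12(1+\tau)^{-3}$.
\end{lemma}

\begin{proof}
$P_{(2)}-P_{(1)}^2$ is a linear combination of $P_{(1,1)},P_{(1)},1$. Integration against
$\mu$ identifies the constant term, and we get $P_{(2)}(z)=-\|P_{(1)}\|^2$, with norms in
$L^2(\mu)$. Put $r:=p+q$. For the box $(1,j+1)$, the factors in the preceding proof which
belong to $P_\lambda$ give
\[
\frac{\|P_{(j+1)}\|^2}{\|P_{(j)}\|^2}
=\frac{4\tau(j+1)(N+\tau j)(p+\tau j)(q+\tau j)(r-N+\tau j)(r+\tau j-\tau)}
{(1+\tau j)(r+\tau j-1)(r+2\tau j-\tau)(r+2\tau j)^2(r+2\tau j+\tau)} .
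\]
Now $R_{(2)}(z)^{-2}$ is the quotient of the values for $j=1$ and $j=0$. It is at most
$2(1+\tau)^3$, because $N,p,q,r-N\ge1$.
\end{proof}

\section{An estimate for a Selberg-type integral}

This section is devoted to the following bound for the right hand side of \eqref{parseval}.

\begin{proposition}\label{selberg}
For all $m\ge1$ and all complex polynomials $\chi$ of degree at most $N$,
\[
\|\chi^{\otimes m}\|_{(m)}^2\le
\Bigl(C\,\frac{\|\chi\|^2_{L^2(w)}}{h(N)}\Bigr)^m\,\|Q_{(N^m)}\|_{(m)}^2 .
\]
\end{proposition}

The proof uses three classical ideas: equilibrium measures are superpositions of arcsine
laws \cite{BR}, weighted polynomials are controlled by their values on the equilibrium
support \cite{ST}, and the energy of point charges can be estimated by smearing them out.
We need versions which are uniform in all parameters, and we prove these directly.

Put $a:=\max(\alpha,0)$, $b:=\max(\beta,0)$ and $w_+(y):=(1-y)^a(1+y)^b$. Let $y_0$ be a
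maximum point of $w_+$ in $[-1,1]$. For $s>0$ define
\[
D_s(y):=4s(s+a+b)(1-y^2)-\bigl(b-a-(a+b)y\bigr)^2,\qquad I_s:=\{y\in\mathbb R:D_s(y)\ge0\}.
\]
The intervals $I_s\subset[-1,1]$ contain $y_0$ and increase with $s$. The length of $I_s$
is $4\gamma_s$, and its arcsine law is $\omega_s$, where
\[
\gamma_s=\frac{2\sqrt{s(s+a)(s+b)(s+a+b)}}{(2s+a+b)^2},\qquad
\omega_s(dy)=\frac{2s+a+b}{\pi\sqrt{D_s(y)}}\,dy .
\]
We note that
\begin{equation}\label{gamma}
1\le\gamma_u/\gamma_s\le(u/s)^2\quad(s\le u),\qquad
\partial_sD_s(y)=4(2s+a+b)(1-y^2).
\end{equation}
Define $\Phi_s$ on $\mathbb C\setminus I_s$ by $|\Phi_s|>1$ and
$y=\bar y_s+\gamma_s(\Phi_s+1/\Phi_s)$, where $\bar y_s$ is the midpoint of $I_s$.
The Green function $g_s:=\log|\Phi_s|$, extended by $0$ on $I_s$, decreases with $s$, and
\begin{equation}\label{potential}
\int\log|y-u|\,\omega_s(du)=\log\gamma_s+g_s(y)\qquad(y\in\mathbb C).
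\end{equation}
On $\mathbb R\setminus I_s$ we have $|g_s'|=(2s+a+b)/\sqrt{-D_s}$. By \eqref{gamma}, for
$|y|<1$,
\[
2\int_0^\infty|g_s'(y)|\,ds=\frac{|b-a-(a+b)y|}{1-y^2}=\Bigl|\frac{w_+'(y)}{w_+(y)}\Bigr| .
\]
Integration from $y_0$ to $y$ yields
\begin{equation}\label{field}
w_+(y)=w_+(y_0)\exp\Bigl(-2\int_0^\infty g_s(y)\,ds\Bigr)\qquad(|y|<1).
\end{equation}
Finally we put
\[
\Theta(y):=\int_N^Mg_s(y)\,ds,\qquad\Lambda(s):=\int_N^s\log\gamma_u\,du .
\]

\begin{lemma}\label{one-body}
For all complex polynomials $\chi$ of degree at most $N$,
\[
\int_{-1}^1|\chi|^2e^{2\Theta}w_+\,dy\le C\,\frac{\gamma_M}{\gamma_N}\int_{I_N}|\chi|^2w_+\,dy .
\]
\end{lemma}

\begin{proof}
Let $B$ be the integral on the right. The measure $\int_0^N\omega_s\,ds$ is supported by
$I_N$ and has the integer mass $N$. So the exponential of its complex logarithmic potential
is single valued off $I_N$. Dividing $\chi$ by a suitable multiple of this exponential, we
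obtain by \eqref{potential} a bounded holomorphic function $f$ on
$(\mathbb C\cup\{\infty\})\setminus I_N$ with
\[
|f|^2=w_+(y_0)\,|\chi|^2\exp\Bigl(-2\int_0^Ng_s\,ds\Bigr).
\]
By \eqref{field}, its boundary values $f_\pm$ on $I_N$ satisfy $|f_\pm|^2=|\chi|^2w_+$, and
on $]-1,1[\,\setminus I_N$,
\begin{equation}\label{outside}
|\chi|^2e^{2\Theta}w_+=|f|^2\exp\Bigl(-2\int_M^\infty g_s\,ds\Bigr)
\le2|f-f(\infty)|^2+2|f(\infty)|^2e^{-2g_{M+1}} .
\end{equation}
The function $f-f(\infty)$ is the Cauchy integral of the jump $f_+-f_-$. As the Hilbert
transform is an isometry of $L^2(\mathbb R)$,
\[
\int_{\mathbb R\setminus I_N}|f-f(\infty)|^2\,dy\le\frac14\int_{I_N}|f_+-f_-|^2\,dy\le B .
\]
Next, $|f|^{1/2}$ is subharmonic, and $\omega_N$ is the harmonic measure at $\infty$.
H\"older's inequality with exponents $4$ and $4/3$ gives
\[
|f(\infty)|^2\le\Bigl(\int|f_+|^{1/2}d\omega_N\Bigr)^4\le CB/\gamma_N .
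\]
Moreover $\int_{\mathbb R}e^{-2g_{M+1}}dy=\frac{16}3\gamma_{M+1}\le C\gamma_M$. We integrate
\eqref{outside} and add the integral over $I_N$, where $\Theta=0$. This proves the lemma.
\end{proof}

Now put $\rho:=e^{-1/m}$ and $\psi:=|1-\rho\,\Phi_M^{-2}|^2$. This function extends
continuously to $\mathbb C$, and $0<\psi\le4$. It will compensate the singularity of $w$
when $\alpha$ or $\beta$ is close to $-1$.

\begin{lemma}\label{vandermonde}
For all $y\in[-1,1]^m$,
\[
|\Delta(y)|^{2\tau}\le C^mm^{\tau m}\prod_{j=0}^{m-1}e^{2\Lambda(N+\tau j)}
\prod_{j=1}^m\psi(y_j)e^{2\Theta(y_j)} .
\]
\end{lemma}

\begin{proof}
\emph{Step 1.} The probability measure $\sigma:=(M-N)^{-1}\int_N^M\omega_s\,ds$ satisfies
$\sigma\le2\omega_M$. Indeed, by \eqref{gamma}, its density in the interior of $I_M$ is
\[
\frac{\sqrt{D_M}-\sqrt{\max(D_N,0)}}{2\pi(M-N)(1-y^2)}
\le\frac{D_M-D_N}{2\pi(M-N)(1-y^2)\sqrt{D_M}}
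=\frac{2(M+N+a+b)}{\pi\sqrt{D_M}} .
\]

\emph{Step 2.} Let $U(y):=\int\log|y-u|\,\sigma(du)$ and $V:=\int U\,d\sigma$. We claim that
\begin{equation}\label{fekete}
\log|\Delta(y)|^2\le m\log\frac{Cm}{\gamma_M}-m^2V
+\sum_{j=1}^m\bigl(2mU(y_j)+\kappa\log\psi(y_j)\bigr).
\end{equation}
As a function of one variable $y_j$, the left side minus the right side is upper
semicontinuous on $\mathbb C$, is subharmonic off $I_M$, and tends to $-\infty$ at $\infty$.
By the maximum principle we may thus assume that
$y_j=\bar y_M+2\gamma_M\cos\theta_j$ with $\theta_j\in[0,\pi]$ for all $j$. In the variable
$\theta$, the measure $\omega_M$ is uniform and $\psi=|1-\rho e^{2i\theta}|^2$.
For $0<r\le1$ put
\[
\mathcal K_r(\theta,\varphi):=\log|1-re^{i(\theta-\varphi)}|+\log|1-re^{i(\theta+\varphi)}|
=-2\sum_{l\ge1}\frac{r^l}l\cos l\theta\cos l\varphi,
\]
$U_r(\theta):=\int\mathcal K_r(\theta,\cdot)\,d\sigma$ and $V_r:=\int U_r\,d\sigma$. Since
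$\log|y_j-y_k|=\log\gamma_M+\mathcal K_1(\theta_j,\theta_k)$, the claim becomes
\begin{equation}\label{fekete2}
\sum_{j\ne k}\mathcal K_1(\theta_j,\theta_k)+2\kappa Z
\le m\log(Cm)+2m\sum_jU_1(\theta_j)-m^2V_1,
\end{equation}
where $Z:=-\sum_j\log|1-\rho e^{2i\theta_j}|$.

Take $r:=\sqrt\rho$. From $|1-re^{i\varphi}|^2\ge r|1-e^{i\varphi}|^2$ we get
$\mathcal K_r-\mathcal K_1+\frac1{2m}\ge0$. The integral of this function against $\omega_M$
in one variable is $\frac1{2m}$. By Step 1, $|U_r-U_1|$ and $|V_r-V_1|$ are therefore at most
$\frac1{2m}$. Moreover $|1-\rho e^{i\varphi}|\le2|1-re^{i\varphi}|$, so that
$-\sum_j\mathcal K_r(\theta_j,\theta_j)\le m\log(Cm)+Z$. With
$\epsilon_l:=\sum_j\cos l\theta_j-m\int\cos l\theta\,d\sigma$ we have
\[
\sum_{j,k}\mathcal K_r(\theta_j,\theta_k)
=2m\sum_jU_r(\theta_j)-m^2V_r-2\sum_{l\ge1}\frac{r^l}l\epsilon_l^2 .
\]
We drop the odd $l$ in the last sum. For \eqref{fekete2} it then remains to show that
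\begin{equation}\label{square}
(1+2\kappa)Z-\sum_{l\ge1}\frac{\rho^l}l\epsilon_{2l}^2\le Cm .
\end{equation}
By Step 1, $\int\log(2/|1-\rho e^{2i\theta}|)\,d\sigma\le2\log2$. Hence
$Z\le\sum_l\rho^l\epsilon_{2l}/l+m\log2$. Completing squares, we bound the left side of
\eqref{square} by $Cm+\frac14(1+2\kappa)^2\log\frac1{1-\rho}\le Cm$. This proves \eqref{fekete}.

\emph{Step 3.} The intervals $I_s$ are nested, so \eqref{potential} gives
\[
\tau m\,U=\Lambda(M)+\Theta,\qquad(\tau m)^2V=2\int_N^M(s-N)\log\gamma_s\,ds .
\]
Thus $\tau\bigl(2m\sum_jU(y_j)-m^2V\bigr)=2\sum_j\Theta(y_j)+\frac2\tau\int_N^M\Lambda(s)\,ds$.
As $\Lambda$ is convex and $\Lambda(N)=0$, the trapezoidal rule yields
\[
\frac2\tau\int_N^M\Lambda(s)\,ds\le2\sum_{j=0}^{m-1}\Lambda(N+\tau j)+\Lambda(M).
\]
Finally $\Lambda(M)\le\tau m\log\gamma_M$. Multiplying \eqref{fekete} by $\tau$, we obtain the lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{selberg}]
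Put $\eta:=1+\min(\alpha,\beta,0)\in\,]0,1]$. We first show that
\begin{equation}\label{J}
\int_{-1}^1|\chi|^2\psi\,e^{2\Theta}w\,dy\le C(\gamma_M/\gamma_N)^\eta\,\|\chi\|_{L^2(w)}^2 .
\end{equation}
For $\alpha,\beta\ge0$ this follows from Lemma \ref{one-body}. For $\alpha,\beta<0$ it is
trivial, since then $I_s=[-1,1]$ for all $s$. By symmetry it remains to treat
$\alpha<0\le\beta$, where $I_s=[1-4\gamma_s,1]$ and $w=(1-y)^\alpha w_+$. In this case
$|y-1|=\gamma_M|\Phi_M|\,|1-\Phi_M^{-1}|^2$, and hence $\psi\le2m^{-2}+8(1-y)/\gamma_M$.
By \eqref{gamma}, $m^{-2}\le C\gamma_N/\gamma_M$. On $[-1,1]\setminus I_N$ we thus have
\[
\psi\le C\min\bigl(1,(1-y)/\gamma_M\bigr)\le C\bigl((1-y)/\gamma_M\bigr)^{-\alpha},
\]
that is, $\psi w\le C\gamma_M^\alpha w_+$. On $I_N$ we have $\Theta=0$ and
$w_+\le(4\gamma_N)^{-\alpha}w$. Now Lemma \ref{one-body} gives \eqref{J}.
Together with Lemma \ref{vandermonde}, this shows that
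\begin{equation}\label{upper}
\|\chi^{\otimes m}\|_{(m)}^2\le C^mm^{\tau m}\,\|\chi\|_{L^2(w)}^{2m}
\prod_{j=0}^{m-1}(\gamma_M/\gamma_N)^\eta e^{2\Lambda(N+\tau j)} .
\end{equation}

We next bound $\|Q_{(N^m)}\|_{(m)}^2$ from below by \eqref{norm}. The $l_i$ are now the
numbers $N+\tau j$, $0\le j<m$. The differences contribute
\[
m!\prod_{i<j}F_\tau(\tau(j-i))=\frac{\Gamma(1+\tau m)}{\Gamma(1+\tau)^m}\ge C^{-m}m^{\tau m}.
\]
By Stirling's formula, $\log F_\tau(u)\ge-C/u$ for $u\ge1+\tau$. The sums have the arguments
$2N+\alpha+\beta+1+\tau(i+j)\ge1+\tau(i+j)$, and $\sum_{0\le i<j<m}(i+j)^{-1}\le m$. So they
contribute at least $C^{-m}$, and
\begin{equation}\label{lower}
\|Q_{(N^m)}\|_{(m)}^2\ge C^{-m}m^{\tau m}\prod_{j=0}^{m-1}h(N+\tau j).
\end{equation}

Let $\asymp$ denote equality up to absolute constant factors, and let $s\ge N$. From
$\Gamma(u+1)\asymp\sqrt u\,(u/e)^u$ for $u\ge1$ we obtain
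\[
\frac{h_{a,b}(s)}{h_{a,b}(N)}\asymp\frac{\gamma_s}{\gamma_N}e^{2\Lambda(s)},\qquad
\frac{h(s)}{h_{a,b}(s)}\asymp\Bigl(\frac s{s+a+b}\Bigr)^{\alpha+\beta-a-b}.
\]
If exactly one of $\alpha,\beta$ is negative, then $\gamma_s\asymp s/(s+a+b)$. If both are
negative, then $a=b=0$ and $\gamma_s$ is constant. Hence in all cases
\[
h(s)/h(N)\asymp(\gamma_s/\gamma_N)^\eta e^{2\Lambda(s)} .
\]
Comparing \eqref{upper} and \eqref{lower}, we get the assertion up to the factor
$\prod_j(\gamma_M/\gamma_{N+\tau j})^\eta$. By \eqref{gamma}, this factor is at most
\[
\prod_{j=0}^{m-1}\Bigl(\frac{N+\tau m}{N+\tau j}\Bigr)^2
\le(1+\tau m)^2\prod_{j=1}^{m-1}\Bigl(\frac mj\Bigr)^2\le C^m .\qedhere
\]
\end{proof}

\section{Results for the zeros and for arbitrary starting points}

The two preceding sections give a dimension-free bound for the orthonormal
Heckman-Opdam Jacobi polynomials.

\begin{proposition}\label{pointwise}
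There is a constant $K\ge1$, depending only on $\kappa$, such that
$|R_\lambda(x)|\le K^{|\lambda|}$ for all $\lambda$ and all $x\in\mathbb C^N$ with
$|\xi(x)|\le1$.
\end{proposition}

\begin{proof}
Let $\lambda\ne0$ and $m:=\lambda_1\le|\lambda|$. By \eqref{parseval}, \eqref{delta} and
Proposition \ref{selberg}, we have $W_\lambda|R_\lambda(x)|^2\le(2C)^m$.
Now apply Lemma \ref{weights}.
\end{proof}

Since this bound holds for complex $x$, it extends to starting points far from $z$.

\begin{lemma}\label{transport}
Let $x\in A_N$ and $t\ge0$.
\begin{enumerate}
\item If $\delta_t(x)\le1$, then
$e^{-tE_\lambda}|R_\lambda(x)-R_\lambda(z)|\le2K^{|\lambda|}\delta_t(x)$ for all $\lambda$.
\item $d_t(x)\ge c_0\,e^{-tE_{(2)}}$, where $c_0>0$ depends only on $\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The product $\prod_jP_{(1^{\nu_j'})}$ equals $\mathsf m_\nu$ plus lower terms. Therefore
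$R_\lambda=\mathcal R_\lambda(\xi)$, where $\mathcal R_\lambda(v)$ is a linear combination of
the monomials $\prod_jv_{\nu'_j}$ with $\nu\le\lambda$. For these $\nu$ we have
$\sum_jr_{\nu_j'}\le E_\nu\le E_\lambda$. Hence, for fixed $v\in\mathbb C^N$ with $|v|\le1$,
the entire function
\[
\zeta\mapsto f(\zeta,v):=e^{-\zeta E_\lambda}\,
\mathcal R_\lambda(e^{\zeta r_1}v_1,\ldots,e^{\zeta r_N}v_N)
\]
is bounded on $\operatorname{Re}\zeta\ge0$. On the imaginary axis it is bounded by
$K^{|\lambda|}$ by Proposition \ref{pointwise}. The Phragm\'en-Lindel\"of principle gives
$|f(t,v)|\le K^{|\lambda|}$. By the Schwarz lemma in the variable $v$,
\begin{equation}\label{schwarz}
|f(t,v)-f(t,0)|\le2K^{|\lambda|}|v|\qquad(|v|\le1).
\end{equation}
Now take $v_n:=e^{-r_nt}\xi_n(x)$ and use \eqref{delta}.

(2) The polynomial $\mathcal R_{(2)}$ depends only on $v_1,v_2$. Put
$v:=(\xi_1(x),\xi_2(x),0,\ldots,0)$. By Lemma \ref{R2} and \eqref{schwarz} with $t=0$, there
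is $\varepsilon>0$, depending only on $\kappa$, such that $|v|\le\varepsilon$ implies
$|R_{(2)}(x)|\ge\varepsilon$. For $m=1$ we have $\xi_n^2=W_{(1^n)}R_{(1^n)}^2$. So, if
$|v|>\varepsilon$, Lemma \ref{weights} gives
$R_{(1)}(x)^2+R_{(1,1)}(x)^2\ge\varepsilon^2/\max(1,\tau)^2$. As
$E_{(1)},E_{(1,1)}\le E_{(2)}$, the claim follows from \eqref{spectral} in both cases.
\end{proof}

We now fix $T$, depending only on $\kappa$, such that
\[
e^T\ge\max\bigl(6K^2,\,4\tau,\,(2/c_0)^{1/2}\bigr),\qquad\text{and put}\quad t_0:=T/(p+q).
\]
By \eqref{eigen-bound}, $e^{-2t_0E_\lambda}\le e^{-T|\lambda|}$. There are at most $2^{n-1}$
partitions of $n$, so
\begin{equation}\label{sum}
\sum_{\lambda\ne0}K^{2|\lambda|}e^{-2t_0E_\lambda}\le\sum_{n\ge1}2^{n-1}6^{-n}=\frac14 .
\end{equation}
Moreover, \eqref{spectral}, \eqref{delta-m} and Lemma \ref{weights} show that
\begin{equation}\label{easy}
\delta^{(m)}_{t+t_0}(x)\le\tfrac12d_t(x)\qquad(m\ge1,\ t\ge0,\ x\in A_N).
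\end{equation}

\begin{theorem}\label{thm-special}
Let $N\ge3$, $\kappa>0$ and $p,q>N-1$. Then, for all $t\ge0$,
\[
d_{t+t_0}(z)\le e^{-2(p+q+1/\kappa)t},
\]
and \eqref{intro1} holds for all $f\in L^2(\mu)$.
\end{theorem}

\begin{proof}
We have $R_\lambda(z)=0$ if $\lambda_1=1$, and $E_\lambda\ge E_{(2)}$ if $\lambda_1\ge2$.
The first claim thus follows from \eqref{spectral}, Proposition \ref{pointwise} and \eqref{sum}.
If $\phi$ is the $\mu$-density of $X_{t+t_0}$, then $\phi-1$ is orthogonal to $1$ and to the
$R_{(1^n)}$, and hence to $\mathcal E$. The Cauchy-Schwarz inequality now gives \eqref{intro1}.
\end{proof}

\begin{theorem}\label{thm-main}
Let $N\ge3$, $\kappa>0$ and $p,q>N-1$. Then, for all $x\in A_N$ and $t\ge0$,
\[
d_t(x)\ge\delta_{t+t_0}(x)+e^{-2(p+q+1/\kappa)(t+t_0)} .
\]
If $\delta_t(x)\le1$, then also
\[
d_{t+t_0}(x)\le\delta_t(x)+e^{-2(p+q+1/\kappa)t}.
\]
\end{theorem}

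\begin{proof}
By \eqref{easy}, Lemma \ref{transport}(2) and the choice of $T$, each of the two summands in
the first claim is at most $d_t(x)/2$. For the second claim, \eqref{spectral}, Minkowski's
inequality and Lemma \ref{transport}(1) give
\[
d_{t+t_0}(x)\le d_{t+t_0}(z)
+2\delta_t(x)\Bigl(\sum_{\lambda\ne0}K^{2|\lambda|}e^{-2t_0E_\lambda}\Bigr)^{1/2}.
\]
It remains to apply Theorem \ref{thm-special} and \eqref{sum}.
\end{proof}

In particular $d_{t+2t_0}(z)\le d_t(x)$ for all $x\in A_N$ and $t\ge0$. So no starting point is
ahead of $z$ by more than $2t_0$.

By Lemma \ref{duality}, $\int\chi_x^{\otimes m}\,\mu(dx)=Q_{(N^m)}$, which is Kaneko's
extension \cite{K} of Aomoto's integral. Theorem \ref{thm-main} and \eqref{easy} immediately
give the following counterpart of \eqref{voit}. For $x=z$ it applies to all $t\ge0$, with
$\delta_t(z)=0$.

\begin{corollary}
In the setting of Theorem \ref{thm-main}, let $\delta_t(x)\le1$. Then, for all $m\ge1$,
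\[
\Bigl\|\mathbb E_x\prod_{j=1}^m\prod_{i=1}^N(y_j-X_{t+2t_0,i})-Q_{(N^m)}(y)\Bigr\|_{(m)}
\le\bigl(\delta_t(x)+e^{-2(p+q+1/\kappa)t}\bigr)\,\|Q_{(N^m)}\|_{(m)} .
\]
\end{corollary}

We finally consider the times
\[
t_{\rm mix}(x,\varepsilon):=\inf\{t\ge0:d_t(x)\le\varepsilon\},\qquad
t_*(x):=\min\{t\ge0:\delta_t(x)\le1\}.
\]
The second one does not depend on $\kappa$. By \eqref{delta} and $r_n\ge n(p+q)/2$,
\[
0\le t_*(x)-\max_{1\le n\le N}\frac{\log\max(1,|\xi_n(x)|)}{r_n}\le\frac{\log2}{p+q}.
\]
We say that a sequence of data $(N,p,q,x)$ has an $L^2$-cutoff if
$t_{\rm mix}(x,\varepsilon)/t_{\rm mix}(x,1)\to1$ for every $\varepsilon>0$.

\begin{corollary}\label{cor-mixing}
Let $N\ge3$, $\kappa>0$, $p,q>N-1$ and $x\in A_N$. Then, for all $\varepsilon>0$,
\[
|t_{\rm mix}(x,\varepsilon)-t_*(x)|\le\frac{T+\log2+|\log\varepsilon|}{p+q}.
\]
For fixed $\kappa$, a sequence of such data has an $L^2$-cutoff if and only if
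$(p+q)\,t_*(x)\to\infty$.
\end{corollary}

\begin{proof}
Let $u\ge0$ and $s:=u/(p+q)$. As $r_n\ge p+q$, we have $\delta_{t_*+s}(x)\le e^{-u}$. Hence
$d_{t_*+s+t_0}(x)\le2e^{-u}$ by Theorem \ref{thm-main}. If $t_*\ge s+t_0$, then
$\delta_{t_*}(x)=1$, and so $d_{t_*-s-t_0}(x)\ge\delta_{t_*-s}(x)\ge e^u$. Since $d_t(x)$
decreases in $t$, this proves the estimate, and with it the cutoff when $(p+q)t_*\to\infty$.

If $(p+q)t_*$ is bounded along a subsequence, then so is $(p+q)t_{\rm mix}(x,1)$. On the other
hand, Lemma \ref{transport}(2) gives
$(p+q)t_{\rm mix}(x,\varepsilon)\ge\log(c_0/\varepsilon)/(2+2\tau)$ for $\varepsilon<c_0$.
For small $\varepsilon$ this excludes a cutoff.
\end{proof}

\begin{example}
Let $p=q$ and $x=(1,\ldots,1)$. Then $P_{(1)}(x)=N$ and $h(N)\le h(N-1)$, so that
$(p+q)t_*(x)\ge\log N$. From this corner the process needs at least $\log N-O(1)$
relaxation times to mix, while $t_*(z)=0$.
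\end{example}

\begin{remark}
The total variation distance to $\mu$ is at most $d_t(x)/2$, and the relative entropy is at most
$d_t(x)^2$. So our upper bounds carry over to these distances. The lower bounds are proved
for the $L^2$-distance only. We make no claim of uniformity of $T$ for $\kappa\to0$ or
$\kappa\to\infty$.
\end{remark}

\end{document}
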